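# The Number of Well-Separated False Memories Under Forgetting Learning in Bidirectional Associative Memory

Claude

*Autonomous unpublished manuscript*

**Forgetting learning lets a bidirectional associative memory (BAM) keep its recent library pairs and lose the old ones. In this article we ask, "What does forgetting do to the false memories?" We consider the steady state of a BAM with random library pairs, two layers of size proportional to $n$, and forgetting constant $e^{-1/\tau}$. We count fixed points that differ from one another in a fixed fraction, less than one half, of the neurons of both layers. For $\tau=n^\gamma$ with $0<\gamma\le 7/11$, we prove that the logarithm of their number is $\min(\tau^{2/3},n/\tau)\,n^{o(1)}$ with high probability. Thus the number is not monotone: between $\tau=n^{3/5}$ and $\tau=n^{7/11}$, a longer memory has fewer well-separated false memories. For $7/11<\gamma<1$, and for the forgetting constant recommended by Leung and Chan, we prove that the number is subexponential in $\tau$.**

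## 1 Introduction

An associative memory recalls an item by moving from a stimulus to a fixed point. Its quality depends both on which library items are fixed points and on which other fixed points exist. The latter are called spurious states, or false memories.

The BAM (Kosko 1988) has a layer $F_X$ of $n$ neurons and a layer $F_Y$ of $p$ neurons, joined by a matrix $W$. Each neuron takes the sign of its input and keeps its state if the input is zero. Hence a bipolar pair $(X,Y)$ is a fixed point when

$$x_i\,(W^TY)_i\ge 0\quad\text{and}\quad y_j\,(WX)_j\ge 0\qquad\text{for all } i,j. \tag{1.1}$$

Under forgetting learning, the matrix is multiplied by a constant $\alpha\in(0,1)$ before the outer product of each new library pair is added. We write $\alpha=e^{-1/\tau}$ and call $\tau$ the memory span. If $(X_h,Y_h)$ is the pair of age $h$, the steady-state matrix is

$$W=\sum_{h\ge0}\alpha^hY_hX_h^T. \tag{1.2}$$

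Leung and Chan (1997) proved that a random pair is a fixed point with high probability if its age is less than

$$\frac{\tau}{2}\,\log\frac{(1-\alpha^2)\min(n,p)}{2\log\min(n,p)}. \tag{1.3}$$

This bound is largest at $\tau\sim\min(n,p)/(e\log\min(n,p))$. Their analysis does not concern the other fixed points.

Without forgetting, false memories have mostly been studied in the Hopfield network. Amit et al. (1985) found the mixture states, in which each neuron follows the majority of several patterns. Gardner (1986) calculated the expected number of metastable states. Exponentially many spurious states were exhibited rigorously by Komlós and Paturi (1988) and by Bruck and Roychowdhury (1990). Gayrard (2025) constructed a large family of asymmetric mixtures of finitely many patterns and proved their stability. Such constructions give lower bounds, but they do not limit what the remaining fixed points can be.

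For a small number of unequally weighted patterns, Viana and Coolen (1993) found numerically that the existence of mixtures depends on the weights. Forgetting networks have also been treated by replica-symmetric methods, from Mézard et al. (1986) to Lepre (2026). These give retrieval and spin glass phases rather than a count of fixed points. To our knowledge, the growth of the number of false memories with the memory span has not been determined.

We do not wish to count slight variations of one false memory separately. For $0<\varepsilon<1/2$, let $N_\varepsilon$ be the largest size of a family of fixed points in which any two members differ in at least $\varepsilon n$ neurons of $F_X$ and at least $\varepsilon p$ neurons of $F_Y$. Define

$$\theta(\gamma)=\min\Big(\frac{2\gamma}{3},\,1-\gamma\Big),\qquad \bar\theta(\gamma)=\max\Big(\theta(\gamma),\,\frac{7\gamma-3}{4}\Big). \tag{1.4}$$

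The two exponents coincide for $\gamma\le7/11$, and $\bar\theta(\gamma)<\gamma$ for all $0<\gamma<1$.

In all three theorems, $W$ is given by equation 1.2, the components of the library pairs are independent equiprobable signs, and $p=rn$ with $r>0$ constant. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Fix $0<\gamma<1$, $0<\varepsilon<1/2$, and $\nu>0$, and let $\tau=n^\gamma$. With high probability,*

$$n^{\theta(\gamma)-\nu}\le\log N_\varepsilon\le n^{\bar\theta(\gamma)+\nu}.$$

*In particular, $\log N_\varepsilon=\min(\tau^{2/3},n/\tau)\,n^{o(1)}$ for $\gamma\le7/11$.*

Since fewer than $n$ pairs are covered by equation 1.3, nearly all of the counted states are false memories.

The exponent has a simple interpretation. A majority of an odd number $k$ of patterns is decided by a margin of at least one vote. Unequal decay disturbs the vote by about $k^{3/2}/\tau$, and crosstalk from the other pairs disturbs it by about $\sqrt{k\tau/n}$. The mixture therefore survives while $k\ll\min(\tau^{2/3},n/\tau)$. That crosstalk destroys mixtures is familiar from Amit et al. (1987). Our main task is the converse, which must cover every fixed point, whatever its form.

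**Theorem 2.** *Fix $0<\gamma<1$ and $\nu>0$, and let $\tau=n^\gamma$. With high probability, every fixed point has a layer in which all but $o(n)$ neurons agree with the sign of a linear combination of at most $n^{\bar\theta(\gamma)+\nu}$ of the $n$ most recent library patterns.*

The forgetting constant of Leung and Chan lies just outside this range, and we treat it separately.

**Theorem 3.** *Fix $0<\varepsilon<1/2$, and let $\tau\log n/n$ stay between two positive constants. With high probability, $\log N_\varepsilon\le\tau/(\log n)^{1/16}$.*

Section 2 proves theorem 2. Section 3 proves theorem 1 and compares it with Kosko's encoding method. Section 4 proves theorem 3, and Section 5 concludes.

## 2 Properties of the Fixed Points

We use the following conventions.

- We write $\ell=\log n$, $\eta=\sqrt{\tau/n}$, and $\zeta=\tau^{-1/2}+\eta^2$. In this section $\tau=n^\gamma$ and $n$ is large.
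- The letters $c$ and $C$ denote positive constants, and $A\prec B$ means $A\le\ell^CB$. All estimates are uniform over the fixed points.
- Vectors are indexed by age, $\|\cdot\|$ is the Euclidean norm, and $w_B$ is the restriction of $w$ to a set $B$ of ages. A vector is *$s$-sparse* if it has at most $s$ nonzero components, all at ages below $n^2$.
- The history of neuron $i$ is $\xi_i=(x_{ih})_{h\ge0}$, and $\xi$ is a generic sequence of independent equiprobable signs. $P$ denotes probability or expectation over $\xi$, and $P_n$ denotes the average over $\xi_1,\dots,\xi_n$.
- We put $f_w(\xi)=1$ if $w\cdot\xi\ge0$ and $f_w(\xi)=-1$ otherwise. Also,
$$\Phi(w)=P[f_w\xi],\quad \hat\Phi(w)=P_n[f_w\xi],\quad R=\hat\Phi-\Phi,\quad D(w,\tilde w)=P(f_w\ne f_{\tilde w}).$$
- The overlaps of a state are $a_h=X_h^TX/n$ and $b_h=Y_h^TY/p$. The input to neuron $i$ of $F_X$ is thus $p\sum_h\alpha^hb_hx_{ih}$.
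- Primes mark the corresponding objects for $F_Y$. Each lemma stated for $F_X$ also holds for $F_Y$.

The first lemma collects Hoeffding's inequality, a consequence of the Berry–Esseen theorem, and the inequality of Erdős (1945).

**Lemma 1.** *Let $S=v\cdot\xi$ with $v\neq0$, let $q>0$, and let $z$ be real.*

*(a) $P(|S|\ge q\|v\|)\le2e^{-q^2/2}$.*

*(b) If $\|v\|=1$, then $P(|S+z|\le q)\le C(q+\max_h|v_h|)$.*

*(c) If $k$ components satisfy $|v_h|>q$, then $P(|S+z|\le q)\le k^{-1/2}$.*

A fixed point depends on the library, so we need estimates that hold for all weight vectors at once.

**Lemma 2.** *With high probability, the following hold for all $1\le s\le n$, all $s$-sparse $w,\tilde w$, and all sets $B$ of at most $s$ ages below $n^2$.*

*(a) If $A$ is a Boolean combination of at most three halfspaces $\{u\cdot\xi\ge z\}$ with $s$-sparse $u$, then*
$$|P_nA-PA|\le C\big(\sqrt{PA\cdot s\ell/n}+s\ell/n\big).$$

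*(b) For every set $J$ of $k$ neurons and all signs, $\|\sum_{i\in J}\pm(\xi_i)_B\|\le C\sqrt{k(k+s)\ell}$.*

*(c) $\|R(w)_B\|\prec\sqrt{s/n}$, and $\|(R(w)-R(\tilde w))_B\|\prec\sqrt{D(w,\tilde w)\,s/n}+s/n$.*

**Proof of Lemma 2.** Suppose a class of sets cuts at most $\mathcal S$ subsets out of any $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, theorem 5.1) state that, with probability at least $1-2n^{-2}$, all its members satisfy

$$(P_nA-PA)^2\le4\max(P_nA,PA)\log(4n^2\mathcal S)/n.$$

Counting supports and using Cover's (1965) count of threshold functions gives $\mathcal S\le n^{Cs}$. A union bound over $s$ proves (a).

For (b), test the sum against a $1/2$-net of the unit sphere of $\mathbb R^B$. There are at most $n^{C(k+s)}$ choices of $J$, the signs, $B$, and the net point. Apply lemma 1(a) to each.

For (c), let $U=u\cdot\xi$, where $u$ is a unit vector supported on $B$. It suffices to bound $(P_n-P)[1_AU^+]$ for $A=\{f_w=\pm1\}$ and $A=\{f_w=\pm1,\ f_{\tilde w}=\mp1\}$. Write

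$$U^+=\int_0^{\ell}1\{U\ge z\}\,dz+(U-\ell)^+. \tag{2.1}$$

Part (a) handles the integral. Lemma 1(a) gives $P(U-\ell)^+\le1/n$. By (a), the number of neurons with $U\ge\ell$ is $\prec s$, so (b) gives $P_n(U-\ell)^+\prec s/n$. ∎

The components of $\Phi(w)$ are the Chow parameters of $f_w$. They are known to be nearly proportional to the weights when no weight dominates (Matulef et al. 2010; O'Donnell and Servedio 2011). We need a version of this fact in which a background of very small weights reduces the error.

**Lemma 3.** *Let $w$ be supported in $[0,n)$, and let $T\subseteq[0,n)$. Suppose $w_T=\sigma v$, where $\sigma>0$, $\|v\|=1$, and $\max_h|v_h|\le\delta\le1/\ell$. Put $\kappa=v\cdot\Phi(w)$.*

*(a) $0\le\kappa\le1$ and $D(w,w-w_T)\le C(\sqrt\kappa+\delta)$.*

*(b) For any $\tilde v$ and $q>0$, $D(w,w-\sigma\tilde v)\le C(q\|\tilde v\|+\delta)+2e^{-q^2/2}$.*

*(c) $\|\Phi(w)_T-\kappa v\|\prec\delta$.*

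*(d) If $1/n\le\beta\le\delta$ and $\sum_{|v_h|\le\beta}v_h^2\ge\delta^2\ell^2$, then $\|\Phi(w)_T-\kappa v\|\prec\delta^2+\beta$.*

**Proof of Lemma 3.** Write $w\cdot\xi=\sigma(z+S)$, where $S=v\cdot\xi$ is independent of $z$. Let $A$ be the event $z+|S|\ge0>z-|S|$. By the symmetry of $S$, we have $\kappa=P[|S|1_A]$. Also,

$$D(w,w-w_T)\le PA\le P(|S|\le q)+\kappa/q$$

for every $q>0$. Lemma 1(b) now gives (a). In (b), disagreement implies $|z+S|\le|\tilde v\cdot\xi|$, so lemma 1 applies again. Part (c) is the case $\beta=\delta$ of (d).

For (d), condition on $z$. Let $U=u\cdot\xi$, where $u$ is a unit vector on $T$ orthogonal to $v$. We must show that $|P[f_wU]|\prec\delta^2+\beta$. Put

$$\varphi(t)=P[e^{itS}]=\prod_h\cos(tv_h),\qquad \psi(t)=P[Ue^{itS}].$$

For $|x|\le1$ we have $0<\cos x\le e^{-x^2/2}$ and $|\tan x-x|\le|x|^3$. Hence, for $|t|\le1/\delta$, we have $|\varphi(t)|\le e^{-t^2/2}$ and

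$$|\psi(t)|=\Big|\varphi(t)\sum_hu_h\big(\tan(tv_h)-tv_h\big)\Big|\le\delta^2|t|^3e^{-t^2/2}.$$

For $1/\delta<|t|\le1/\beta$, the factors with $|v_h|\le\beta$ give

$$|\varphi(t)|\le e^{-\ell^2/2},\qquad |\psi(t)|\le\sum_h|u_h|\prod_{j\ne h}|\cos(tv_j)|\le2\sqrt n\,e^{-\ell^2/2}.$$

Esseen's (1966) concentration inequality now yields

$$\sup_xP(|S+x|\le\beta)\le C\beta\int_{|t|\le1/\beta}|\varphi(t)|\,dt\le C\beta.$$

Let $Z$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It has a finite absolute mean, and its characteristic function vanishes outside $[-1,1]$. By the last inequality, adding $\beta Z$ changes the sign of $z+S$ with probability at most $C\beta$. Truncating $U$ at $\pm\ell$ shows that this changes $P[f_wU]$ by $\prec\beta$. Finally, Fourier inversion gives

$$\big|E[U\,\mathrm{sgn}(z+S+\beta Z)]\big|\le\frac1\pi\int_{|t|\le1/\beta}\frac{|\psi(t)|}{|t|}\,dt\le C\delta^2.\qquad∎$$

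The next lemma says that a state with a short description cannot avoid crosstalk.

**Lemma 4.** *With high probability, the following holds for all $s\ge1$ and all intervals $I\subseteq[0,n)$ of at least $s\ell^2$ ages. If a bipolar $X$ differs from $(f_w(\xi_i))_i$ in at most $s$ places for some $s$-sparse $w$, then $|a_h|\ge1/(2\sqrt n)$ for at least half of the ages in $I$.*

**Proof of Lemma 4.** Fix the support of $w$ and condition on the patterns in it. There remain at most $n^{Cs}$ candidates for $X$. For each candidate, the overlaps with the other patterns are independent. By the central limit theorem, each has magnitude at least $1/(2\sqrt n)$ with probability at least $0.6$. The candidate therefore fails with probability at most $e^{-cs\ell^2}$. Take a union bound over candidates, supports, $I$, and $s$. ∎

We can now discard the distant past. Put $L=\lceil\tau\ell^6\rceil$ and $d=2L$. For a fixed point, define

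$$w=(\alpha^hb_h)_{h<d},\qquad w'=(\alpha^ha_h)_{h<d}. \tag{2.2}$$

**Lemma 5.** *With high probability, every fixed point has the following properties. At least $\tau$ of the overlaps $a_h$ with $h<L$ are nonzero, and likewise for $b_h$. The number of neurons with $x_i\ne f_w(\xi_i)$ is $\prec n\zeta$. Finally, $\|(a-\hat\Phi(w))_{[0,d)}\|\prec\zeta$.*

**Proof of Lemma 5.** By a union bound over the $2^p$ states, every $Y$ has $b_h\ne0$ for at least $n$ ages below $n^2$. List these ages in increasing order. Put $g=\lceil3\tau\ell\rceil$ and $M=\lceil\log_2n\rceil$, and let $h_0,\dots,h_M$ be every $g$th entry, starting from the first.

The vector $\tilde w=(\alpha^hb_h)_{h<h_M}$ is $Mg$-sparse. For $j<M$,

$$|\tilde w_{h_j}|\ge\alpha^{h_j}/p>\sum_{h\ge h_{j+1}}\alpha^h.$$

With $q=\sum_{h\ge h_M}\alpha^h$, the $2^M$ sums $\sum_{j<M}\pm\tilde w_{h_j}$ are therefore more than $2q$ apart. Thus $P(|\tilde w\cdot\xi|\le q)\le1/n$.

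At a fixed point, $x_i=f_{\tilde w}(\xi_i)$ whenever $|\tilde w\cdot\xi_i|>q$. By lemma 2(a), there are at most $C\tau\ell^3$ exceptions. Lemma 4 with $I=[0,L)$ proves the first claim for $a$, and the claim for $b$ is symmetric.

Consequently, at least $\tau$ components of $w$ have magnitude at least $\alpha^L/p$, which exceeds $\sum_{h\ge d}\alpha^h$. Lemmas 1(c) and 2(a) give the second claim. Lemma 2(b) gives the third. ∎

**Proof of Theorem 2.** Assume the events of lemmas 2, 4, and 5 in both layers, and take any fixed point. By lemmas 2(a) and 5, it suffices to find an $n^{\bar\theta+\nu}$-sparse $\tilde w$, supported in $[0,d)$, with $D(w,\tilde w)=o(1)$ or $D(w',\tilde w)=o(1)$.

We may assume that $\nu$ is small in terms of $\gamma$. Set

$$\delta=\begin{cases}\tau^{-1/3},&\gamma\le3/5,\\ \eta\,n^{-\nu/4},&\gamma>3/5,\end{cases}\qquad \rho=\max(\delta,\eta).$$

Then $\rho=\delta$ in the first case, $\rho=\eta$ in the second, and $\zeta\le2\rho$ in both.

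*Step 1: Removing the dominant pairs.* We use a two-layer form of the critical index decomposition of Servedio (2007). Start with $T=[0,d)$ and $H$ empty. As long as some $h\in T$ satisfies $|w_h|>\delta\|w_T\|$ or $|w'_h|>\delta\|w'_T\|$, move it to $H$.

Each move multiplies $\|w_T\|^2\|w'_T\|^2$ by at most $1-\delta^2$. This product starts at no more than $d^2$. By lemma 5, it is at least $\alpha^{4L}/(np)^2$ while $|H|<\tau$. Hence the procedure stops with

$$|H|\le C\ell^6\delta^{-2}\le\tau n^{-c}.$$

Write $w_T=\sigma v$ and $w'_T=\sigma'v'$ with unit vectors $v,v'$. Their components are at most $\delta$ in magnitude, and $\sigma,\sigma'\ge\alpha^L/n^2$. Put $\kappa=v\cdot\Phi(w)$ and $\kappa'=v'\cdot\Phi(w')$.

If $\kappa<1/\ell$, lemma 3(a) shows that $\tilde w=w_H$ suffices. The case $\kappa'<1/\ell$ is symmetric. Assume from now on that $\kappa,\kappa'\ge1/\ell$.

*Step 2: The remaining pairs have nearly the same age.* Let $\omega=a_T-\kappa v$ and $\omega'=b_T-\kappa'v'$. We have

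$$\omega=(a-\hat\Phi(w))_T+R(w)_T+(\Phi(w)_T-\kappa v). \tag{2.3}$$

Lemmas 5, 2(c), and 3(c) give $\|\omega\|,\|\omega'\|\prec\rho$.

The two layers are linked by the identity

$$\sigma\,v\cdot a=\sum_{h\in T}\alpha^ha_hb_h=\sigma'\,v'\cdot b.$$

Since $v\cdot a=(1+o(1))\kappa$ and $v'\cdot b=(1+o(1))\kappa'$, the number $\lambda=\sqrt{\kappa'\sigma'/(\kappa\sigma)}$ is $1+o(1)$.

Define the real number $h_*$ by $\alpha^{-2h_*}=\kappa\kappa'/(\sigma\sigma')$, and put $\mu_h=\alpha^{h-h_*}$. On $T$, equation 2.2 becomes

$$v_h=\lambda\mu_h\Big(v'_h+\frac{\omega'_h}{\kappa'}\Big),\qquad v'_h=\lambda^{-1}\mu_h\Big(v_h+\frac{\omega_h}{\kappa}\Big). \tag{2.4}$$

Substitute each equation into the other and divide by $\mu_h(1+\mu_h)$. This gives

$$\big|e^{(h-h_*)/\tau}-1\big|\,\max(|v_h|,|v'_h|)\le2\Big(\frac{|\omega_h|}{\kappa}+\frac{|\omega'_h|}{\kappa'}\Big). \tag{2.5}$$

Let $B_\Delta=\{h\in T:|h-h_*|\le\Delta\}$, and let $w^\Delta$ be the restriction of $w$ to $H\cup B_\Delta$. Outside $B_\Delta$, the first factor in equation 2.5 is at least $\frac12\min(1,\Delta/\tau)$. Recall that $d\prec\tau$. Using lemma 3(b) with $q=\ell$, we obtain for $1\le\Delta\le4d$

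$$\|v_{T\setminus B_\Delta}\|\prec\frac{\tau\rho}{\Delta},\qquad D(w,w^\Delta)\prec\frac{\tau\rho}{\Delta}, \tag{2.6}$$

and likewise for $v'$ and $w'$.

If $\gamma\le3/5$, the choice $\Delta=\tau^{2/3}n^{\nu/2}$ finishes the proof. Assume henceforth that $\gamma>3/5$, and put $\beta=\eta^{3/2}$. Then

$$\delta^2\le\beta\le\delta,\qquad\zeta\le2\beta,\qquad\beta^{-2}=o(\tau).$$

Equation 2.6 shows that $B_\tau$ is nonempty. Together with the lower bounds on $\sigma$ and $\sigma'$, this gives $-\tau\le h_*\le L+2\tau\ell$. We now improve the last two terms of equation 2.3.

*Step 3: The fixed point carries crosstalk.* Let $I$ consist of the first $\lceil\tau\rceil$ ages above $h_*+\nu\tau\ell/8$. Then $I\subseteq[0,d)$, and $\frac13n^{-\nu/8}\le\mu_h\le n^{-\nu/8}$ on $I$.

Put $w^\circ=(w')^\Delta$ with $\Delta=\tau\sqrt\eta$. This vector is $\tau n^{-c}$-sparse. It vanishes on $I\cap T$, so $\Phi(w^\circ)$ vanishes there too. Thus, on $I\cap T$,

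$$b-\hat\Phi'(w^\circ)=\big(b-\hat\Phi'(w')\big)+\big(R'(w')-R'(w^\circ)\big)+\big(\Phi(w')-\kappa'v'\big)+\kappa'v'.$$

The norms of these four terms on $I\cap T$ are, in order:

- $\prec\zeta$, by lemma 5;
- $\prec\eta^{5/4}$, by lemma 2(c) and equation 2.6;
- $\prec\delta$, by lemma 3(c);
- $\prec\eta n^{-\nu/8}$, by equation 2.5.

All four are $o(\eta)$.

Let $G=\{h\in I\cap T:|v_h|\le\beta\}$. This set omits at most $|H|+\beta^{-2}=o(\tau)$ ages of $I$. Lemma 4 gives $\|\hat\Phi'(w^\circ)_G\|\ge c\eta$, and hence $\|b_G\|\ge c\eta$. Since $v_h=\lambda\mu_hb_h/\kappa'$,

$$\|v_G\|\ge c\,\eta\,n^{-\nu/8}\ge\delta\ell.$$

The hypothesis of lemma 3(d) therefore holds, and the last term of equation 2.3 has norm $\prec\beta$. By symmetry, the same is true in the other layer.

*Step 4: The sampling error near $h_*$.* Let $|H|+1\le\Delta\le4d$. Since $w^{\Delta'}=w$ for $\Delta'\ge2d$,

$$R(w)=R(w^\Delta)+\sum_{\Delta'}\big(R(w^{2\Delta'})-R(w^{\Delta'})\big),$$

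where $\Delta'$ runs over the values $\Delta,2\Delta,4\Delta,\dots$ below $2d$.

Restrict this identity to $B_\Delta$ and apply lemma 2(c). The first term has norm $\prec\sqrt{\Delta/n}$. In each other term, the two weight vectors are $C\Delta'$-sparse, and by equation 2.6 their disagreement is $\prec\tau\eta/\Delta'$. That term therefore has norm $\prec\sqrt{\tau\eta/n}+d/n\prec\beta$. There are $O(\ell)$ terms, so equation 2.3 gives

$$\|\omega_{B_\Delta}\|+\|\omega'_{B_\Delta}\|\prec\sqrt{\Delta/n}+\beta. \tag{2.7}$$

Take $\Delta_0=n^{\bar\theta+3\nu/4}$, which lies between $|H|+1$ and $\tau$. Apply equations 2.5 and 2.7 to the shells $B_{2\Delta}\setminus B_\Delta$ with $\Delta=\Delta_0,2\Delta_0,\dots$, and sum. We get

$$\|v_{T\setminus B_{\Delta_0}}\|\prec\sqrt{\frac{\tau\eta^2}{\Delta_0}}+\frac{\tau\beta}{\Delta_0}\le2n^{-3\nu/8},$$

because $\tau\eta^2\le\tau\beta=n^{(7\gamma-3)/4}\le n^{\bar\theta}$. By lemma 3(b), $D(w,w^{\Delta_0})=o(1)$. The vector $w^{\Delta_0}$ is $n^{\bar\theta+\nu}$-sparse, so theorem 2 follows. ∎

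## 3 Number of the Fixed Points

### 3.1 The Upper Bound

Apply theorem 2 with $\nu/2$, and put $s=n^{\bar\theta+\nu/2}$. Label each fixed point by the layer and the approximating sign vector that the theorem provides. By Cover's count, there are at most $n^{Cs}$ labels. Two fixed points with the same label differ in only $o(n)$ neurons of that layer. Hence $\log N_\varepsilon\le Cs\ell\le n^{\bar\theta+\nu}$.

### 3.2 The Lower Bound

We use the majority mixtures of Amit et al. (1985). We may assume $\nu<\theta$. Let $k$ be an odd integer with $k\sim n^{\theta-\nu/2}$. For $u\in\{\pm1\}^k$, extended by zeros to older ages, put

$$X^u=\mathrm{sgn}\sum_{h<k}u_hX_h,\qquad Y^u=\mathrm{sgn}\sum_{h<k}u_hY_h.$$

The overlap $a_h$ of $X^u$ has variance at most $1/n$ and mean $\chi u_h$, where

$$\chi=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{2\sqrt k}.$$

With $\omega_h=\alpha^ha_h-\chi u_h$,

$$\frac1n(WX^u)_j=\chi\sum_{h<k}u_hy_{jh}+\sum_{h\ge0}\omega_hy_{jh}. \tag{3.1}$$

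The first term has the sign of $y^u_j$ and magnitude at least $\chi$. Since $1-\alpha^h\le h/\tau$ and $\sum_h\alpha^{2h}\le\tau$,

$$E\|\omega\|^2\le\chi^2\Big(\frac{k^3}{\tau^2}+\frac{4k\tau}{n}\Big)\le C\chi^2n^{-\nu/2}. \tag{3.2}$$

Thus $\|\omega\|\le\chi/\ell$ with high probability. The vector $\omega$ is independent of the patterns $Y_h$. Given such an $\omega$, lemma 1(a) shows that all $p$ inputs in equation 3.1 have the correct sign, except with probability at most $2pe^{-\ell^2/2}$. The other direction is symmetric. So $(X^u,Y^u)$ is a fixed point with probability $1-o(1)$, uniformly in $u$.

For any fixed $c_1>0$, random selection gives a set of at least $e^{ck}$ sign vectors with $|u\cdot\tilde u|\le c_1k$ for distinct members. Fix such a set. Let $S_1$ and $S_2$ be the parts of $u\cdot\xi$ on which $u$ and $\tilde u$ agree and disagree, respectively. Then $D(u,\tilde u)=P(|S_2|>|S_1|)$. By the central limit theorem, this exceeds $(\varepsilon+1/2)/2$ if $c_1$ is small and $k$ is large.

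Since $k=o(n)$, Hoeffding's inequality and a union bound show that, with high probability, all these mixtures differ pairwise in at least a fraction $\varepsilon$ of both layers. By Markov's inequality, at least half of them are fixed points with high probability. Hence $\log N_\varepsilon\ge ck-1\ge n^{\theta-\nu}$, and theorem 1 is proved. ∎

Table 1 lists some values of the exponents.

**Table 1: Bounds on the Exponent of $\log N_\varepsilon$ for $\tau=n^\gamma$.**

| $\gamma$ | Lower bound $\theta$ | Upper bound $\bar\theta$ |
|---|---|---|
| 0.30 | 0.20 | 0.20 |
| 0.45 | 0.30 | 0.30 |
| 0.60 | 0.40 | 0.40 |
| 0.62 | 0.38 | 0.38 |
| 7/11 | 4/11 | 4/11 |
| 0.80 | 0.20 | 0.65 |

**Corollary 1.** *Under the assumptions of theorem 1, increasing $\tau$ from $n^{3/5}$ to $n^{7/11}$ decreases $\log N_\varepsilon$ from $n^{2/5+o(1)}$ to $n^{4/11+o(1)}$ with high probability.*

Over the same range, the storage guarantee in equation 1.3, which is asymptotic to $\frac12(1-\gamma)\tau\log n$, grows by a power of $n$. The additional pairs supply the crosstalk that removes the largest mixtures.

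### 3.3 Comparison with Kosko's Encoding Method

Suppose that $m=n^\gamma$ pairs, with $0<\gamma\le1/2$, are stored with equal weights. The argument of Section 3.2 applies with $k\sim mn^{-\nu/2}$: the term $k^3/\tau^2$ disappears from equation 3.2, and $m$ replaces $\tau$ in the other term. Hence $\log N_\varepsilon\ge m^{1-o(1)}$ with high probability.

Forgetting learning with $\tau=m$ retains at least as many pairs, by equation 1.3, but has $\log N_\varepsilon=m^{2/3+o(1)}$. The gradual decay of the weights therefore suppresses false memories far more strongly than keeping only the last $m$ pairs would.

## 4 The Recommended Forgetting Constant

When $\tau$ is of order $n/\ell$, the powers of $\ell$ lost in Section 2 are too large. We keep steps 1 and 2 but replace lemmas 2 and 5 by two standard estimates (Vershynin 2018, sections 4.4 and 8.3):

1. An $n\times m$ matrix of independent equiprobable signs, with $m\le n$, has operator norm at most $C\sqrt n$, both in root mean square and with high probability.
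2. A class of sets of Vapnik–Chervonenkis dimension $O(d)$, with $d\to\infty$, satisfies $\sup_A|P_nA-PA|\le C\sqrt{d/n}$ with high probability.

**Proof of Theorem 3.** Now put $L=\lceil Kn/\sqrt\ell\,\rceil$ and $d=2L$, where $K$ is a large constant. In particular, $\alpha^L\le e^{-3\sqrt\ell}$. Define $w,w'$ by equation 2.2.

For a given $Y$, lemma 1(b) shows that the independent events $|b_h|\le e^{-\sqrt\ell}/\sqrt n$ each have probability at most $Ce^{-\sqrt\ell}$. The probability that at least half of those with $h<L$ occur is at most

$$2^L\big(Ce^{-\sqrt\ell}\big)^{L/2}\le4^{-n-p}.$$

The same holds for $X$. By a union bound over states, with high probability

$$\|w_T\|,\ \|w'_T\|\ge\alpha^Le^{-2\sqrt\ell}$$

whenever $T$ omits at most $L/4$ ages of $[0,d)$. Step 1 with $\delta=n^{-1/10}$ therefore stops with $|H|\prec n^{1/5}$.

Split the ages $h\ge d$ into blocks of length $\lceil\tau\rceil$. Estimate 1 and Markov's inequality give $\|\sum_{h\ge d}\alpha^hY_hX_h^T\|\le\ell n\alpha^d$ with high probability. The omitted inputs $\sum_{h\ge d}\alpha^hb_hx_{ih}$ thus have root mean square at most $C\ell e^{-\sqrt\ell}\sigma$. They exceed $\sigma/\ell$ in magnitude at no more than $n/\ell$ neurons. By lemma 1(b) and estimate 2, it follows that $x_i=f_w(\xi_i)$ outside a fraction $C\ell^{-1/4}$ of the neurons.

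By estimate 1, any such fraction of the neurons contributes at most $C\ell^{-1/8}$ in norm to an overlap vector on $[0,d)$. This bounds the first term of equation 2.3. It also bounds the remainder in equation 2.1 if we cut the integral at $\log\ell$ instead of $\ell$ and use estimate 2. The integral itself contributes at most $C\ell^{-1/4}\log\ell$. With lemma 3(c), we obtain

$$\|\omega\|,\ \|\omega'\|\le C\ell^{-1/8}.$$

If $\kappa$ or $\kappa'$ is less than $\ell^{-1/40}$, lemma 3(a) shows that the corresponding layer is within $o(n)$ neurons of a threshold function of the patterns in $H$.

Otherwise, the derivation of equation 2.5 applies unchanged. With $\Delta=\tau\ell^{-1/15}$, it gives $\|v_{T\setminus B_\Delta}\|\le C\ell^{-1/30}$. Replace $v$ by the point nearest to $v_{B_\Delta}$ in a $1/\ell$-net of the unit ball of $\mathbb R^{B_\Delta}$. By lemma 3(b) with $q=\log\ell$, and estimate 2, this changes only $o(n)$ neurons.

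The net can be chosen with at most $(3\ell)^{2\Delta+1}$ points. The choices of $H$, of $B_\Delta$, and of the sign vectors produced by the $|H|$ free weights contribute a factor $n^{C(|H|+1)}$. The labeling argument of Section 3.1 gives

$$\log N_\varepsilon\le C\Delta\log\ell\le\tau\ell^{-1/16}.\qquad∎$$

## 5 Conclusion

We have counted the fixed points, well separated in both layers, of a BAM under steady-state forgetting learning with random library pairs. For $\tau=n^\gamma$ and $\gamma\le7/11$, with high probability,

$$\log N_\varepsilon=\min(\tau^{2/3},\,n/\tau)\,n^{o(1)}.$$

Below $\tau=n^{3/5}$, false memories are limited by the unequal ages of the pairs they combine. Above it, they are limited by crosstalk. For $\gamma>7/11$ our bounds do not match, and the exact exponent remains open. The results are asymptotic, and the decrease in corollary 1 may require very large networks to be visible.

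The three theorems also hold for the forgetting Hopfield network with zero diagonal, where $N_\varepsilon$ is the ordinary Hamming packing number of the fixed points. The upper bounds never use independence between the layers, so we may set $Y_h=X_h$ and $Y=X$. Restoring the positive diagonal preserves every fixed point. For the lower bound, omit neuron $j$ from the overlaps in equation 3.1. The resulting $\omega$ is independent of $\xi_j$ and differs from the original by at most $\sqrt\tau/n=o(\chi/\ell)$, so the same argument applies.

## References

Amit, D. J., Gutfreund, H., and Sompolinsky, H. 1985. Spin-glass models of neural networks. *Phys. Rev. A* 32, 1007–1018.

Amit, D. J., Gutfreund, H., and Sompolinsky, H. 1987. Statistical mechanics of neural networks near saturation. *Ann. Phys.* 173, 30–67.

Boucheron, S., Bousquet, O., and Lugosi, G. 2005. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

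Bruck, J., and Roychowdhury, V. P. 1990. On the number of spurious memories in the Hopfield model. *IEEE Trans. Inform. Theory* 36, 393–397.

Cover, T. M. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 326–334.

Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 898–902.

Esseen, C. G. 1966. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 210–216.

Gardner, E. 1986. Structure of metastable states in the Hopfield model. *J. Phys. A* 19, L1047–L1052.

Gayrard, V. 2025. Mixed memories in Hopfield networks. arXiv:2504.04879.

Komlós, J., and Paturi, R. 1988. Convergence results in an associative memory model. *Neural Networks* 1, 239–250.

Kosko, B. 1988. Bidirectional associative memories. *IEEE Trans. Syst. Man Cybern.* 18, 49–60.

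Lepre, A. 2026. Thermodynamics of forgetting in a bounded Hopfield network. arXiv:2611.08258.

Leung, C. S., and Chan, L. W. 1997. The behavior of forgetting learning in bidirectional associative memory. *Neural Computation* 9, 385–401.

Matulef, K., O'Donnell, R., Rubinfeld, R., and Servedio, R. A. 2010. Testing halfspaces. *SIAM J. Comput.* 39, 2004–2047.

Mézard, M., Nadal, J. P., and Toulouse, G. 1986. Solvable models of working memories. *J. Physique* 47, 1457–1462.

O'Donnell, R., and Servedio, R. A. 2011. The Chow parameters problem. *SIAM J. Comput.* 40, 165–199.

Servedio, R. A. 2007. Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16, 180–209.

Vershynin, R. 2018. *High-Dimensional Probability.* Cambridge University Press, Cambridge.

Viana, L., and Coolen, A. C. C. 1993. Attraction domains in neural networks. *J. Phys. I France* 3, 777–786.
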